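# Local Steps Help Local Gradient Descent: Doubly Logarithmic Round Complexity for Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Gradient Descent (Local GD) saves communication by letting each client take $K$ gradient steps before the models are averaged. Yet, even for logistic regression on separable data, it has remained open whether these local steps help. With $M$ clients, margin $\gamma$, and learning rate $\eta$, the best known guarantee gives a loss of $O(1/(\gamma^2\eta KT))$ after $T$ rounds, but only after an initial phase whose length is linear in $K$. We show that, for a constant learning rate and large $K$, this phase lasts $\Theta(\frac{M}{\gamma^2}\ln\ln K)$ rounds in the worst case. Moreover, with enough local steps, $\tilde O(M/\gamma^2)$ rounds suffice to reach *any* accuracy. Without local steps, every constant learning rate can require a number of rounds linear in the size of the dataset. The proof treats a whole round as one approximate implicit update, following the **dual analysis** of Importance Weight Aware updates of Chen & Orabona (2023b).

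## 1. Introduction

We study the training of a linear classifier on data split among $M$ clients. Each client holds $n$ samples, for a total of $N=Mn$, and the data of different clients need not be similar. Absorbing the labels into the samples $q_i\in\mathbb{R}^d$, the aim is to minimize

$$F(x)=\frac1N\sum_{i=1}^N \ln\left(1+e^{-\langle q_i,x\rangle}\right),$$

where $\|q_i\|\le 1$ and the samples are separable with margin $\gamma$.

The basic algorithm for this task is Local GD, the deterministic version of FedAvg (McMahan et al., 2017). In each round, every client starts from the shared model and takes $K$ gradient steps on its own loss with learning rate $\eta$. Then, the resulting models are averaged. Communication is the expensive resource, so we would like the number of rounds $T$ to decrease when $K$ grows. However, a large $K$ also lets the clients move far apart, and $F$ can increase from one round to the next.

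The best guarantee for this algorithm is due to Crawshaw et al. (2025b). They prove that $F(x_T)=O(1/(\gamma^2\eta KT))$ after an initial phase of

$$\tilde O\left(\frac{(1+\eta)KM}{\gamma^3}+\frac{(1+1/\eta)N}{\gamma^2}\right)$$

rounds. So, the factor of $K$ gained in the rate is paid back in the initial phase. After tuning, their bound is $\tilde O(M/(\gamma^5T^2))$ regardless of $K$, which is worse than the bound $\tilde O(1/(\gamma^4T^2))$ known for $K=1$ (Wu et al., 2024). They leave two questions open (their Sections 4.1 and 4.3): *can Local GD benefit from local steps on this problem, and can the extra factor of $1/\gamma$ be removed?*

**Contributions.** We answer both questions positively, for the last iterate of the unmodified algorithm.

| | Crawshaw et al. (2025b) | This paper |
|---|---|---|
| Initial phase ($\eta=1$, $K\ge n\ln n$) | $\tilde O\big(\frac{KM}{\gamma^3}\big)$ | $O\big(\frac{M}{\gamma^2}(\ln\ln K+\ln\frac{2M}{\gamma})\big)$ |
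| Loss with tuned $\eta$ | $\tilde O\big(\frac{M}{\gamma^5T^2}\big)$ | $\tilde O\big(\frac{M}{\gamma^4KT^2}\big)$ |
| Rounds to reach loss $\epsilon$, best $K$ | $\tilde O\big(\frac{\sqrt M}{\gamma^{5/2}\sqrt\epsilon}+\frac{N}{\gamma^2}\big)$ | $O\big(\frac{M}{\gamma^2}\ln\frac{2M}{\gamma}\big)$ |

We also prove lower bounds for Local GD. For $\eta\le4$, the term $\frac{M}{\gamma^2}\ln\ln K$ is optimal up to a constant, and the last row is optimal up to its logarithm. For $K=1$, there is a dataset on which every $\eta$ needs $\Omega(N)$ rounds. Hence, the benefit of local steps is a separation between algorithms, and not only between upper bounds. Our upper bounds also cover the multiclass loss and local epochs of minibatch steps taken in any order.

The starting point is the analysis of Importance Weight Aware (IWA) updates (Karampatziakis & Langford, 2011) by Chen & Orabona (2023b). They view many steps on the same loss as a single update with the averaged gradient, and they analyze it in the dual space. We apply this view to an entire round.

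**Related Work.** On general smooth convex problems with heterogeneous clients, local steps do not improve the worst-case rate (Woodworth et al., 2020; Patel et al., 2024). For logistic regression, Crawshaw et al. (2025a) analyze a variant with two learning rates, whose first stage is again linear in $K$. They also analyze local gradient flows for $M=2$ and $n=1$, using the Lambert function. Exact solutions of weakly regularized local problems have been related to projection methods by Evron et al. (2023) and Zhu et al. (2024). Averaging of local perceptrons goes back to McDonald et al. (2010).

For $K=1$ and large $\eta$, the initial phase on a fixed dataset is now known to be polylogarithmic in $\eta$ (Gong & Li, 2026; Wen et al., 2026). Its length can still be linear in $N$; see Tyurin (2025) and Crawshaw & Liu (2026) for lower bounds of this kind. Loss-dependent learning rates avoid this dependence (Zhang et al., 2025), so our optimality claims concern Local GD and not all distributed algorithms.

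We use the perceptron argument (Novikoff, 1962) in the form developed by Ji & Telgarsky (2018) and Wu et al. (2024), and the last-iterate argument of Shamir & Zhang (2013). Crawshaw et al. (2025b) already bound the norm of the iterates by a logarithm of $K$, and they also write a round in terms of averaged derivatives. However, they lower bound each average by its first term, which loses a factor of $K$. We replace this step with an implicit inequality (Lemma 3.4) and restart the perceptron argument at every round. The resulting recursion resembles the linear convergence proofs for projection methods (Bauschke & Borwein, 1996).

## 2. Definitions and Tools

All norms are Euclidean, and $\tilde O$ hides logarithmic factors. The *Fenchel conjugate* of $f$ is $f^\star(z)=\sup_x\,\langle z,x\rangle-f(x)$. It is convex and satisfies the Fenchel–Young inequality $f^\star(z)\ge\langle z,u\rangle-f(u)$. If $f$ is convex and differentiable, equality holds for $z=\nabla f(u)$.

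We work with a slightly more general loss. Each sample $i$ consists of $c\ge1$ vectors $q_{i,1},\dots,q_{i,c}$ of norm at most 1. We say that the data have *margin* $\gamma\in(0,1]$ if there is a unit vector $v$ with $\langle q_{i,j},v\rangle\ge\gamma$ for all $i,j$. Define

$$E_i(x)\triangleq\sum_{j=1}^c e^{-\langle q_{i,j},x\rangle},\qquad \ell_i\triangleq\ln(1+E_i),\qquad \sigma_i\triangleq\frac{E_i}{1+E_i},$$

and let $F\triangleq\frac1N\sum_i\ell_i$ and $E\triangleq\frac1N\sum_iE_i$. Each $\ell_i$ is convex. The case $c=1$ is the logistic loss, and a general $c$ covers the cross-entropy loss with $c+1$ classes.

**Lemma 2.1.** *For all $i$, all $x,y\in\mathbb{R}^d$, and all $\lambda\ge0$:*

- *(a) $\sigma_i(x)\le\ell_i(x)\le E_i(x)$ and $\sigma_i(x)\le1$.*
- *(b) $\|\nabla\ell_i(x)\|\le\sigma_i(x)$ and $-\langle\nabla\ell_i(x),v\rangle\ge\gamma\sigma_i(x)$.*
- *(c) $E_i(y)\le e^{\|y-x\|}E_i(x)$ and $\ell_i(y)\le e^{\|y-x\|}\ell_i(x)$.*
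- *(d) $E_i(x+\lambda v/\gamma)\le e^{-\lambda}E_i(x)$.*

*Proof.* Part (a) follows from $\frac a{1+a}\le\ln(1+a)\le a$. For (b), $-\nabla\ell_i(x)$ is a non-negative combination of the $q_{i,j}$ whose coefficients sum to $\sigma_i(x)$. The claims on $E_i$ hold term by term. The claim on $\ell_i$ in (c) then follows from $\ln(1+\mu a)\le\mu\ln(1+a)$ for $\mu\ge1$. ∎

### 2.1 Generalized Implicit Updates

Consider an update $x_{t+1}=x_t-\tau z_t$, where $z_t$ is a surrogate gradient for the loss $F$. Chen & Orabona (2023a) measure its quality with the dual function

$$H_t(z)\triangleq\frac1{2\tau}\|x_t-\tau z\|^2+F^\star(z),$$

whose minimizer gives the implicit/proximal update. The IWA update follows the gradient flow of the loss of one sample, so its $z_t$ is the average of the gradients along the path. Chen & Orabona (2023b) bound $H_t$ at this average by applying Jensen's inequality, followed by the Fenchel–Young equality at each point of the path.

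We take the same two steps. They then compare $z_t$ with the plain gradient, under a condition on the third derivative. Our $\tau$ is so large that the plain gradient is a poor reference, so we telescope along the path instead.

## 3. Local GD as an Approximate Implicit Update

Let $S_m$ be the set of the $n$ samples of client $m$, and let $\tau\triangleq\eta K$. We state the algorithm with importance weights, so that it includes minibatch variants.

> **Algorithm 1: Local GD with importance weights**
>
> Set $x_0=0$. For $t=0,1,2,\dots$:
>
> 1. Choose any weights $h_{k,i}\ge0$ such that $\sum_{i\in S_m}h_{k,i}=1$ for all $k,m$, and $\sum_{k=0}^{K-1}h_{k,i}=K/n$ for all $i$.
> 2. Each client $m$ sets $y_{m,0}=x_t$ and, for $k=0,\dots,K-1$,
> $$y_{m,k+1}=y_{m,k}-\eta\sum_{i\in S_m}h_{k,i}\nabla\ell_i(y_{m,k}).$$
> 3. Set $x_{t+1}=\frac1M\sum_m y_{m,K}$.

Plain Local GD corresponds to $h_{k,i}=1/n$. The weights and the local iterates can depend on $t$, which we omit from the notation.

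Given a horizon $T\ge1$, define

$$B\triangleq\eta+2+2\ln\left(1+c\gamma^2\tau(T+1)\right).$$

Note that $B$ is logarithmic in $K$, so $\ln B$ is doubly logarithmic. Our main result is the following.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let the data have margin $\gamma$, and let $\eta>0$ and $K\ge1$ be arbitrary. If*

$$T\ge\frac{CM}{\gamma^2}\left(\ln B+\frac{nB}{\eta K}+(1+\eta)(1+\ln T)\right),\tag{1}$$

*then Algorithm 1 satisfies*

$$F(x_T)\le\frac{C}{\gamma^2\eta KT}~.$$

The second theorem shows that the loss is polynomially small in $K$ even before (1) holds.

**Theorem 3.2.** *Let the data have margin $\gamma$, and assume $\eta K\ge2NB/\gamma^2$. Then,*

$$\ln\big(\eta K\,F(x_T)\big)\le\frac{2M}{\gamma^2}\left(\eta+2+2\ln(T+2)+Be^{-\gamma^2T/(4M)}\right).$$

*In particular, as $K\to\infty$ with the other parameters fixed,*

$$F(x_T)\le K^{-1+\frac{4M}{\gamma^2}e^{-\gamma^2T/(4M)}+o(1)}~.$$

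The proofs rest on a few lemmas. The first one is the dual bound for a round. Denote the average loss along the local paths and the sum of the squared local steps by

$$\bar F_t\triangleq\frac1{MK}\sum_{m,k}\sum_{i\in S_m}h_{k,i}\,\ell_i(y_{m,k}),\qquad Q_t\triangleq\frac1M\sum_{m,k}\|y_{m,k+1}-y_{m,k}\|^2~.$$

**Lemma 3.3.** *Let $z_t\triangleq(x_t-x_{t+1})/\tau$. Then, $H_t(z_t)\le\frac1{2\tau}(\|x_t\|^2+Q_t)-\bar F_t$. Consequently, for all $u\in\mathbb{R}^d$,*

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2+2\tau F(u)-2\tau\bar F_t+Q_t~.\tag{2}$$

*Proof.* For $i\in S_m$, let $z_{t,i}\triangleq\frac nK\sum_kh_{k,i}\nabla\ell_i(y_{m,k})$. This is a convex combination of gradients of $\ell_i$, and $z_t=\frac1N\sum_iz_{t,i}$. A supremum of a sum is at most the sum of the suprema, so $F^\star(z_t)\le\frac1N\sum_i\ell_i^\star(z_{t,i})$. Jensen's inequality and the Fenchel–Young equality then give

$$F^\star(z_t)\le\frac1{MK}\sum_{m,k}\sum_{i\in S_m}h_{k,i}\,\ell_i^\star(\nabla\ell_i(y_{m,k}))=\frac1{M\tau}\sum_{m,k}\langle y_{m,k}-y_{m,k+1},y_{m,k}\rangle-\bar F_t~.$$

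Using $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$, the sum over $k$ telescopes:

$$F^\star(z_t)\le\frac1{2\tau}\Big(\|x_t\|^2-\frac1M\sum_m\|y_{m,K}\|^2+Q_t\Big)-\bar F_t~.$$

Since $\|x_{t+1}\|^2\le\frac1M\sum_m\|y_{m,K}\|^2$, we obtain the bound on $H_t(z_t)$. To get (2), use $F^\star(z_t)\ge\langle z_t,u\rangle-F(u)$ and multiply by $2\tau$. ∎

An IWA update is described by a single scalar, the distance it travels. Here, the same role is played by

$$s_{t,m}\triangleq\eta\sum_{k=0}^{K-1}\sum_{i\in S_m}h_{k,i}\,\sigma_i(y_{m,k}),\qquad s_t\triangleq\frac1M\sum_ms_{t,m}~.$$

By Lemma 2.1(a,b), each step of client $m$ has length at most $\min(\eta,s_{t,m})$, and its whole path has length at most $s_{t,m}\le Ms_t$. The same lemma gives

$$\|x_{t+1}-x_t\|\le s_t,\qquad\langle x_{t+1}-x_t,v\rangle\ge\gamma s_t,\qquad\tau\bar F_t\ge s_t~.\tag{3}$$

In particular, $Q_t\le\min(\eta,Ms_t)\,s_t$, and (2) implies

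$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2+2\tau F(u)+\big(\min(\eta,Ms_t)-2\big)s_t~.\tag{4}$$

For the logistic loss of one unit-norm sample with initial margin $a$, the IWA scalar solves $s+e^a(e^s-1)=\tau$. With many samples there is no closed form, but a one-sided version of this implicit equation survives.

**Lemma 3.4.** *If $s_t\le\frac{\tau}{2N}$, then $\tau E(x_t)\le2s_te^{Ms_t}$.*

*Proof.* Fix a client $m$ and let $a_i\triangleq e^{-s_{t,m}}E_i(x_t)$. By Lemma 2.1(c), we have $E_i(y_{m,k})\ge a_i$ for all $k$. Each sample has total weight $K/n$, so

$$s_{t,m}\ge\frac\tau n\sum_{i\in S_m}\frac{a_i}{1+a_i}~.$$

We also have $s_{t,m}\le Ms_t\le\frac\tau{2n}$. Hence, each fraction is at most $1/2$, that is, $a_i\le1$. It follows that $s_{t,m}\ge\frac\tau{2n}\sum_{i\in S_m}a_i$, which gives

$$\frac\tau n\sum_{i\in S_m}E_i(x_t)\le2s_{t,m}e^{s_{t,m}}\le2s_{t,m}e^{Ms_t}~.$$

Averaging over $m$ completes the proof. ∎

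So, the length of a round controls the current loss. Next, we show that the current loss controls the total length of the *future* rounds. Call $\rho\ge0$ *admissible* for a set of rounds if $\min(\eta,Ms_r)\le\rho+2$ for every round $r$ in the set. The value $\rho=\eta$ is always admissible.

**Lemma 3.5.** *If $\rho$ is admissible for the rounds $t,\dots,t+J-1$, then*

$$\gamma^2\sum_{r=t}^{t+J-1}s_r\le\rho+2+2\ln\left(1+\gamma^2J\tau E(x_t)\right).$$

*In particular, $\gamma^2\sum_{r=0}^Ts_r\le B$.*

*Proof.* Set $\lambda=\ln(1+\gamma^2J\tau E(x_t))$ and $u=x_t+\lambda v/\gamma$. By Lemma 2.1(a,d), we have $\gamma^2J\tau F(u)\le1$. Let $p\triangleq\gamma\langle x_{t+J}-x_t,v\rangle$, so that $p\ge\gamma^2\sum_{r=t}^{t+J-1}s_r$ by (3). Summing (4) over the $J$ rounds, we get

$$(p-\lambda)^2=\gamma^2\langle x_{t+J}-u,v\rangle^2\le\gamma^2\|x_{t+J}-u\|^2\le\lambda^2+2+\rho p~.$$

Hence, $p(p-2\lambda-\rho)\le2$, which implies $p\le2\lambda+\rho+2$. The last claim follows from $\rho=\eta$ and $E(x_0)=c$. ∎

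Together, these two lemmas say that each round covers a fraction of order $\gamma^2/M$ of the remaining length, as long as that length is large. The total length is only logarithmic in $K$, and this is the source of the double logarithm. The next lemma makes the argument precise.

**Lemma 3.6.** *Let $I\subseteq\{0,\dots,T\}$ consist of $J$ consecutive rounds, and let $\rho$ be admissible for $I$. If*

$$J\ge\frac M{\gamma^2}\left(12\ln B+\frac{6nB}\tau+4(\rho+22)\right),$$

*then there exists $t\in I$ such that $\tau F(x_t)\le\frac{8(\rho+22)}{\gamma^2J}$.*

*Proof.* Define $P_t\triangleq\gamma^2\sum_{r\in I,\,r\ge t}s_r-\rho-2$. For $t\in I$, we have $P_{t+1}=P_t-\gamma^2s_t\le P_t\le B$.

Call a round *long* if $s_t>\frac\tau{2N}$. If $t\in I$ is not long, Lemma 3.5 applied to the remaining rounds of $I$ and Lemma 3.4 give

$$P_t\le2\ln\left(1+2\gamma^2Js_te^{Ms_t}\right)\le2Ms_t+2\ln\left(1+2\gamma^2Js_t\right).\tag{5}$$

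We count three kinds of rounds in $I$.

**Case 1: $t$ is long.** Since $\gamma^2\sum_{t\in I}s_t\le B$, there are at most $\frac{2NB}{\gamma^2\tau}$ such rounds.

**Case 2: $P_t>20$ and $Ms_t\ge P_t/4$.** Here, $P_{t+1}\le(1-\frac{\gamma^2}{4M})P_t$. If there are $k\ge1$ such rounds, the last one satisfies $20<P_t\le Be^{-(k-1)\gamma^2/(4M)}$. Hence,

$$k\le1+\frac{4M}{\gamma^2}\ln\frac B{20}\le\frac{4M}{\gamma^2}\ln B~.$$

**Case 3: $t$ is not long, $P_t>20$, and $Ms_t<P_t/4$.** From (5), we get $2\gamma^2Js_t\ge e^{P_t/4}-1\ge\frac12e^{P_t/4}$. Therefore,

$$e^{-P_{t+1}/4}\ge e^{-P_t/4}\Big(1+\frac{\gamma^2s_t}4\Big)\ge e^{-P_t/4}+\frac1{16J}~.$$

The sequence $e^{-P_t/4}$ is positive and non-decreasing. So, if there are $k\ge1$ such rounds, the last one satisfies $\frac{k-1}{16J}\le e^{-P_t/4}<e^{-5}$. This gives $k\le1+J/9\le J/6$, because $J\ge88$.

By the assumption on $J$, Cases 1 and 2 account for at most $J/3$ rounds. Hence, at least $J/2$ rounds are not long and have $P_t\le20$. Applying the definition of $P_t$ to the first of them, their values $\gamma^2s_t$ sum to at most $\rho+22$. So, one of them satisfies

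$$s_t\le\frac{2(\rho+22)}{\gamma^2J}\le\frac1{2M}~.$$

For this round, Lemma 3.4 gives $\tau F(x_t)\le\tau E(x_t)\le2\sqrt e\,s_t\le4s_t$. ∎

It remains to pass from one good round to the last one. Crawshaw et al. (2025b) do this by proving that the loss decreases, and this is where they lose a factor of $\gamma$. We only prove that the loss cannot double, under a condition that does not involve the margin. Let $f_t\triangleq\tau F(x_t)$.

**Lemma 3.7.** *If $Mf_t\le1/4$, then $s_t\le2f_t$ and, for all $u\in\mathbb{R}^d$,*

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2+2\tau F(u)-2f_t+8Mf_t^2~.\tag{6}$$

*Proof.* Let $f_{t,m}\triangleq\frac\tau n\sum_{i\in S_m}\ell_i(x_t)\le Mf_t\le1/4$. Suppose that $y_{m,0},\dots,y_{m,k}$ are within distance $1/2$ of $x_t$. Then, Lemma 2.1(a,c) gives $\sigma_i(y_{m,j})\le2\ell_i(x_t)$ for $j\le k$, so

$$\|y_{m,k+1}-x_t\|\le\eta\sum_{j\le k}\sum_{i\in S_m}h_{j,i}\,\sigma_i(y_{m,j})\le2f_{t,m}\le\frac12~.$$

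By induction, this holds up to $k=K-1$. Hence, $s_{t,m}\le2f_{t,m}$ and $s_t\le2f_t$.

By Lemma 2.1(c), we also have $\ell_i(y_{m,k})\ge(1-s_{t,m})\ell_i(x_t)$. Together with $Q_t\le\frac1M\sum_ms_{t,m}^2$, this gives

$$2\tau\bar F_t-Q_t\ge\frac1M\sum_m\left(2(1-s_{t,m})f_{t,m}-s_{t,m}^2\right)\ge2f_t-\frac8M\sum_mf_{t,m}^2\ge2f_t-8Mf_t^2~.$$

Substituting in (2), we obtain (6). ∎

**Lemma 3.8.** *If $t\le T$ and $Mf_t\le\frac1{36(2+\ln T)}$, then $f_r\le2f_t$ for all $t\le r\le T$.*

*Proof.* We use induction on $r$. Let $t<r\le T$, and assume $f_j\le2f_t$ for $t\le j<r$. By (3) and Lemma 3.7, we have $\|x_r-x_{r-1}\|\le4f_t\le1/18$. So, Lemma 2.1(c) gives the preliminary bound $f_r\le3f_t$. Hence, (6) holds in all the rounds $t,\dots,r$, and its last term is at most $2\delta$, where $\delta\triangleq36Mf_t^2$.

We now use the suffix averages of Shamir & Zhang (2013). For $0\le k\le r-t$, let $A_k\triangleq\frac1{k+1}\sum_{j=r-k}^rf_j$. Summing (6) over the rounds $r-k,\dots,r$ with $u=x_{r-k}$ gives $A_k\le f_{r-k}+\delta$. So, for $k\ge1$,

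$$kA_{k-1}=(k+1)A_k-f_{r-k}\le kA_k+\delta~.$$

Dividing by $k$ and summing over $k$, we conclude that

$$f_r=A_0\le A_{r-t}+\delta(1+\ln T)\le f_t+\delta(2+\ln T)\le2f_t~.\qquad∎$$

We are now ready to prove the two theorems.

*Proof of Theorem 3.1.* Take $C=4\cdot10^4$; we do not try to optimize it. Let $J=\lfloor T/2\rfloor$. Condition (1) implies $J\ge T/3$ and

$$J\ge\frac M{\gamma^2}\left(12\ln B+\frac{6nB}\tau+288(\eta+22)(2+\ln T)\right).$$

First, apply Lemma 3.6 to the rounds $0,\dots,J-1$ with $\rho=\eta$. We obtain $t_1<J$ with

$$Mf_{t_1}\le\frac{8M(\eta+22)}{\gamma^2J}\le\frac1{36(2+\ln T)}~.$$

By Lemmas 3.8 and 3.7, we have $Ms_r\le4Mf_{t_1}\le2$ for all $t_1\le r\le T$. Hence, $\rho=0$ is admissible for the rounds $J,\dots,2J-1$.

Now, apply Lemma 3.6 to these rounds with $\rho=0$. We obtain $t_2<T$ with $f_{t_2}\le\frac{176}{\gamma^2J}$. This round also satisfies the assumption of Lemma 3.8, so

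$$\tau F(x_T)\le\frac{352}{\gamma^2J}\le\frac{1056}{\gamma^2T}~.\qquad∎$$

*Proof of Theorem 3.2.* By Lemma 3.5, we have $s_t\le B/\gamma^2\le\frac\tau{2N}$ for all $t\le T$. So, Lemma 3.4 and the inequality $2a\le e^a$ give

$$\tau F(x_t)\le\tau E(x_t)\le e^{2Ms_t}~.\tag{7}$$

Let $D\triangleq\eta+2+2\ln(T+2)$ and $P_t\triangleq\gamma^2\sum_{r=t}^Ts_r-D$. Lemma 3.5 with $\rho=\eta$ and (7) imply $P_t\le4Ms_t$. Therefore,

$$P_{t+1}=P_t-\gamma^2s_t\le\Big(1-\frac{\gamma^2}{4M}\Big)P_t~.$$

Since $P_0\le B$, we get $\gamma^2s_T=D+P_T\le D+Be^{-\gamma^2T/(4M)}$. Using (7) with $t=T$ proves the first claim. The second one follows from $B/\ln K\to2$. ∎

### 3.1 Examples of Parameters and Weights

We now specialize the theorems. For simplicity, we set $c=1$.

**Constant learning rate.** Let $\eta=1$ and $K\ge\max(3,n\ln n)$. Then, $B=O(\ln K+\ln T)$ and $nB/K=O(1+\ln T)$. So, (1) holds for all $T\ge T_0$, where

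$$T_0=O\left(\frac M{\gamma^2}\Big(\ln\ln K+\ln\frac{2M}\gamma\Big)\right).$$

From then on, Local GD has the rate of $KT$ steps of centralized gradient descent. If in addition $K\ge1/\epsilon$, the loss is at most $\epsilon$, because (1) implies $\gamma^2T\ge C$.

**A fixed number of rounds.** Let $T=\lceil\frac{4M}{\gamma^2}\ln\frac{8M}{\gamma^2}\rceil$ and fix any $\eta$. Theorem 3.2 gives $F(x_T)\le K^{-1/2+o(1)}$. So, any accuracy $\epsilon$ can be reached in a number of rounds that depends on neither $\epsilon$ nor $n$.

**Tuned learning rate.** Let $K$ be arbitrary and set $\eta=\frac{\gamma^2T}{4CM(1+\ln T)}$. Once $T\ge\tilde\Omega(\frac M{\gamma^2}(1+\frac nK))$, we have $\eta\ge1$, the last term of (1) contributes at most $T/2$, and so do the other two together. Hence,

$$F(x_T)=O\left(\frac{M\ln T}{\gamma^4KT^2}\right).$$

Up to logarithms, this improves Corollary 4.3 of Crawshaw et al. (2025b) by a factor of $K/\gamma$, under a weaker condition on $T$.

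**FedAvg with local epochs.** Suppose that each client makes the same integer number of passes over its data, with minibatches of a size $b$ that divides $n$. This is Algorithm 1 with $h_{k,i}=1/b$ on the current minibatch. Both theorems hold for every order of the samples, and hence surely under random reshuffling. For $M=1$, the weights also cover cyclic training on equally sized tasks with many consecutive steps per task, the setting of Jung et al. (2025).

**Local gradient flow.** Let $\eta\to0$ and $K\to\infty$ with $\tau$ fixed. The local steps of plain Local GD converge to gradient flows, which are the IWA updates when $n=1$. So, Theorem 3.1 applies to local gradient flow whenever (1) holds strictly with $\eta=0$ and $\eta K$ replaced by $\tau$. This extends the result of Crawshaw et al. (2025a) from $M=2$ and $n=1$ to all $M$ and $n$.

## 4. Lower Bounds

In this section, we consider plain Local GD with the logistic loss. The first two parts of the next theorem show that our analysis is tight, and the third shows that local steps are needed.

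**Theorem 4.1.** *Let $n\ge1$ and $0<\gamma\le1/2$. Each of the following holds for some dataset in $\mathbb{R}^3$ with margin $\gamma$ that does not depend on $\eta$, $K$, or $T$.*

- *(a) Let $M\ge2$, $\eta\le4$, and $\theta\triangleq e^{-4\gamma^2T/M}$. If $(8\eta K)^\theta\ge2$, then $F(x_T)\ge\frac1M(8\eta K)^{-1+\theta}$.*
- *(b) Let $M\ge10$ be even and $\eta\le4$. For every $K$ and every $T\le\frac M{48\gamma^2}$, we have $F(x_T)\ge\frac1M$.*
- *(c) Let $K=1$. For every $\eta>0$ and every $T\le\frac{N-1}4$, we have $F(x_T)\ge\frac{\ln2}N$.*

The proof uses a lemma on the discrete version of the IWA update.

**Lemma 4.2.** *Let $\eta\le4$, and suppose that all the samples of a client are equal to a unit vector $q$. Then, its local steps map $x$ to $x+s(\langle q,x\rangle)q$. The function $s$ does not depend on $q$, and it is positive, non-increasing, and 1-Lipschitz. Moreover, $s(a)\le\ln(1+4\tau e^{-a})$ for $a\ge0$.*

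*Proof.* One step maps the margin $a$ to $\phi(a)\triangleq a+\frac\eta{1+e^a}$. So, $s(a)=\phi^{K}(a)-a>0$, where $\phi^K$ is the $K$-fold composition. Since $\phi'\in[0,1]$, we have $s'\in[-1,0]$.

For $a\ge0$, we have $\frac\eta{1+e^a}\le2$. Using $e^\delta\le1+4\delta$ on $[0,2]$, we get $e^{\phi(a)}\le e^a+4\eta$. Iterating gives $e^{a+s(a)}\le e^a+4\tau$. ∎

*Proof of Theorem 4.1.*

**Part (a).** Let $\beta\triangleq\gamma/\sqrt{1-\gamma^2}$, so that $\beta^2\le\frac43\gamma^2\le\frac13$. Two clients hold copies of $(\beta,\sqrt{1-\beta^2},0)$ and of $(\beta,-\sqrt{1-\beta^2},0)$, respectively. The others hold copies of $(0,0,1)$. The unit vector $(\gamma/\beta,0,\gamma)$ certifies the margin.

By symmetry, the second coordinate of $x_t$ is always zero. So, the first two clients have a common margin $a_t\ge0$, with $a_0=0$ and

$$a_{t+1}=a_t+\kappa s(a_t),\qquad\kappa\triangleq\frac{2\beta^2}M\le\frac13~.$$

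Let $V_t\triangleq\ln(8\tau)-a_t$. If $V_t\ge\ln2$, then $4\tau e^{-a_t}\ge1$, and Lemma 4.2 gives $s(a_t)\le V_t$. In this case,

$$V_{t+1}\ge(1-\kappa)V_t\ge e^{-3\kappa/2}V_t\ge e^{-4\gamma^2/M}V_t~.$$

Since $\theta\ln(8\tau)\ge\ln2$, induction gives $V_t\ge e^{-4\gamma^2t/M}\ln(8\tau)\ge\ln2$ for all $t\le T$. Therefore,

$$F(x_T)\ge\frac2M\ln(1+e^{-a_T})\ge\frac{e^{-a_T}}M=\frac{e^{V_T}}{8\tau M}\ge\frac{(8\tau)^{-1+\theta}}M~.$$

**Part (b).** Let $w_\pm\triangleq(\frac12,\pm\frac{\sqrt3}2,0)$, so that $\langle w_+,w_-\rangle=-\frac12$. Let $\beta\triangleq2\gamma$, $\xi\triangleq(0,0,\sqrt{1-\beta^2})$, and $p\triangleq2/M$. Each of the two vectors $\beta w_+\pm\xi$ is held by $(M-2)/2$ clients, and each of the two vectors $\beta w_-\pm\xi$ is held by one client. The vector $(1,0,0)$ certifies the margin.

By symmetry, $x_t=(a_tw_++b_tw_-)/\beta$, where $a_0=b_0=0$ and

$$a_{t+1}=a_t+\kappa\,s\big(a_t-\tfrac{b_t}2\big),\qquad b_{t+1}=b_t+\beta^2p\,s\big(b_t-\tfrac{a_t}2\big),\qquad\kappa\triangleq\beta^2(1-p)<1~.$$

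Both sequences are increasing. By Lemma 4.2, we have $s(a_t-b_t/2)\ge s(0)-a_t$. Hence,

$$a_T\ge s(0)\left(1-(1-\kappa)^T\right)\ge s(0)\frac{\kappa T}{1+\kappa T}~.$$

Similarly, $s(b_t-a_t/2)\le s(0)+a_T/2$ for $t\le T$. Combining the two bounds,

$$b_T\le\beta^2pT\Big(\frac32+\frac1{\kappa T}\Big)a_T=\Big(\frac{12\gamma^2T}M+\frac p{1-p}\Big)a_T\le\frac{a_T}2~.$$

So, the samples $\beta w_-\pm\xi$ have margin $b_T-a_T/2\le0$, and $F(x_T)\ge p\ln2\ge1/M$.

**Part (c).** For $K=1$, the algorithm is gradient descent on $F$. Take $N-1$ copies of $w_+$ and one copy of $w_-$. Then, $x_T=aw_++bw_-$. The first step alone gives $a\ge\frac{\eta(N-1)}{2N}$, while $b\le\frac{\eta T}N$. Hence, $\langle w_-,x_T\rangle=b-a/2\le0$, and this sample has loss at least $\ln2$. ∎

Part (a) shows that the exponent of $K$ in Theorem 3.2 approaches $-1$ at the right exponential speed, up to a constant factor in the number of rounds. It also shows that, for any $C\ge1$, the bound $F(x_T)\le\frac C{\gamma^2\eta KT}$ fails whenever

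$$1\le T<\frac M{4\gamma^2}\left(\ln\ln(8\eta K)-\ln\ln\frac{8CM}{\gamma^2}\right).$$

Together with Theorem 3.1, this proves that the worst-case initial phase lasts $\Theta(\frac M{\gamma^2}\ln\ln K)$ rounds, for every fixed $\eta\le4$ as $K\to\infty$.

Finally, consider the dataset of part (c) with $M=2$, $\gamma=1/2$, and target loss $\epsilon=\frac1{2N}$. Without local steps, every learning rate needs $\Omega(1/\epsilon)$ rounds. With $\eta=1$ and $K=\tilde O(1/\epsilon)$, Section 3.1 shows that $O(\ln\ln\frac1\epsilon)$ rounds are enough.

## 5. Conclusion

Viewing a round of Local GD as one approximate implicit update, we proved that local steps reduce communication for separable logistic regression, and we determined the length of the initial phase for large $K$. Two questions remain. We do not know whether the term $\ln(2M/\gamma)$ is necessary. Also, our lower bounds for $K>1$ assume $\eta\le4$, and we do not claim that the dependence of (1) on a large $\eta$ is optimal.
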